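# A Square-Root Speedup and Its Limit for Non-Convex General Form Consensus Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In general form consensus optimization, each worker holds a loss that depends on some blocks of the model and communicates only with the servers storing those blocks. For non-convex losses, distributed ADMM and gradient methods reach an $\epsilon$-stationary point in $O(\kappa)$ communication rounds, where $\kappa=L\Delta/\epsilon^2$, $L$ is the smoothness constant and $\Delta$ is the initial gap per link. The known lower bounds of this order restrict what a node may compute. We remove all restrictions on local computation and message size, and determine the worst-case number of rounds on networks with $n$ nodes up to a factor $\sqrt{\log n}$. A block-wise, multi-scale algorithm needs only $O(\sqrt\kappa\log n)$ rounds on every dependency graph, in any dimension and with non-smooth regularizers. This is the accelerated convex rate up to one logarithm. Conversely, for $\kappa\le n$, every algorithm needs $\Omega(\min\{\kappa,\sqrt{\kappa\log n}\})$ rounds, even with bounded degrees and three-dimensional blocks. In particular, $\Theta(\kappa)$ is the exact order of the best bound that is independent of the network size.

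## 1 Introduction

Large learning problems are often sparse, in the sense that each data shard involves only a part of the model. This leads to problems of the form

$$
\min_{\mathbf z}\ F(\mathbf z):=\sum_{i=1}^N f_i(\mathbf z_{(i)})+\sum_{j=1}^M h_j(z_j),\tag{1}
$$

where $\mathbf z=(z_1,\dots,z_M)$ and $\mathbf z_{(i)}$ lists the blocks used by worker $i$. Each $f_i$ is smooth and may be non-convex. Each $h_j$ is convex, may be non-smooth, and includes any constraint on $z_j$. Problem (1) is known as *general form consensus optimization* [Boyd et al., 2011].

Distributed ADMM has been analyzed for non-convex consensus problems in both synchronous and asynchronous settings [Hong et al., 2016; Chang et al., 2016]. Zhu, Niu and Li [2018] proposed a block-wise, lock-free version for (1), in which a worker contacts only the servers of its own blocks. Their bound on the number of epochs is proportional to the initial gap divided by the squared residual. In our normalization it has order $\kappa=L\Delta/\epsilon^2$, as does the bound for proximal gradient descent. For convex losses, acceleration reduces this to $O(\sqrt\kappa)$ [Kim and Fessler, 2021; Lee et al., 2021].

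The order $\kappa$ is optimal for gradient queries [Carmon et al., 2020] and for decentralized methods restricted to gradient information [Sun and Hong, 2019; Lu and De Sa, 2021]. Such bounds leave open what is gained by solving local subproblems exactly, as ADMM may do, or by optimizing over whole subgraphs [Shin et al., 2020; Ding et al., 2025]. We therefore ask how many rounds the *network itself* requires. With a single server the question is trivial, since the server can collect all the losses. In the general form, a node hears only from its $t$-hop neighborhood in $t$ rounds, and the question becomes how far information must travel.

This is the LOCAL model of Linial [1992]; Yarmoshik and Klimenko [2026] discuss how it differs from oracle models. The closest work is that of Balliu et al. [2025]. They find local optima of potential problems with finitely many labels in $O(\log^6 n)$ rounds on bounded-degree graphs. Their guarantee holds at every node, but their bound is quadratic in the ratio of the largest to the smallest local improvement. It therefore does not improve on $\kappa$ for a discretization of (1).

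In this work, we prove that the worst-case number of rounds $R(n,\kappa)$ satisfies

$$
\Omega\Big(\min\big\{\kappa,\ \sqrt{\kappa\log n}\big\}\Big)\ \le\ R(n,\kappa)\ \le\ O\Big(\min\big\{\kappa,\ \sqrt{\kappa}\,\log n\big\}\Big)\tag{2}
$$

for $\kappa\le n$. The upper bound holds for larger $\kappa$ too. To our knowledge, it is the first bound below $\kappa$ for general non-convex losses on arbitrary dependency graphs. The lower bound is, to our knowledge, the first to reach order $\kappa$ without restricting computation or messages. Our algorithm sends local functions across the network and solves non-convex subproblems globally, so the saving is in rounds and not in arithmetic.

Several ingredients have precedents. Optimizing inside random clusters, with a threshold that rises between phases, is an idea of Balliu et al. [2025]. Our clusters are a Poisson variant of those of Miller, Peng and Xu [2013]. Our subproblem is a discrete form of the weighted energy-dissipation functional [Mielke and Ortiz, 2008]. The hard instance combines a chain in the style of Carmon et al. [2020] with the known fact that local rules cannot create strong correlation on expanders (see Lyons and Nazarov [2011]). The main new step is a way to localize a long descent path by stopping different blocks at different times, at a cost that is only *quadratic* in the time differences.

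## 2 Preliminaries

### 2.1 General Form Consensus Optimization

Worker $i$ holds $f_i$. Server $j$ holds the proper closed convex function $h_j$, whose domain $\mathcal X_j$ lies in a Euclidean space and may be unbounded. The *dependency graph* has an edge $(i,j)\in\mathcal E$ when $z_j$ is a block of $\mathbf z_{(i)}$. It has $n=N+M$ nodes and $m=|\mathcal E|$ edges, and we assume that no node is isolated.

Write $\mathcal N(\cdot)$ for neighborhoods, $d_j=|\mathcal N(j)|$, $f=\sum_if_i$ and $h=\sum_jh_j$. We use the dual pair of norms

$$
\|\mathbf z\|_{\mathcal E}^2=\sum_jd_j\|z_j\|^2=\sum_i\|\mathbf z_{(i)}\|^2,\qquad \|\mathbf g\|_*^2=\sum_j\|g_j\|^2/d_j .
$$

### 2.2 Communication Model

All nodes know the graph, the starting point $\mathbf z^0$, the numerical parameters and a common random seed. Initially each function is known only to its owner. In one round, every node performs arbitrary computation and sends an arbitrary message to each neighbor. At the end, server $j$ outputs $z_j$. For a fixed seed, the output of a server after $t$ rounds thus depends only on the functions held within distance $t$.

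## 3 A Block-wise, Multi-Scale and Distributed Algorithm

We first recall the basic proximal step, and then replace it with steps that look many iterations ahead. Throughout, $L$ and $\Delta$ are the constants of the assumptions in Section 4.

### 3.1 Block-wise Proximal Step

In two rounds, the servers can compute

$$
z_j^+=\arg\min_u\ h_j(u)+\Big\langle\sum_{i\in\mathcal N(j)}\nabla_jf_i(\mathbf z_{(i)}),u\Big\rangle+\frac{Ld_j}{2}\|u-z_j\|^2.\tag{3}
$$

Repeating (3) and returning a random iterate gives the bound $O(\kappa)$.

### 3.2 Plans and Clusters

A *plan* from $\mathbf z$ is an eventually constant sequence $\gamma=(\gamma^0,\gamma^1,\dots)$ in $\operatorname{dom}F$ with $\gamma^0=\mathbf z$. For $\lambda,a>0$, its *gain* is

$$
J_{\lambda,a}(\gamma)=\sum_{s\ge1}e^{-\lambda(s-1)}\Big[F(\gamma^{s-1})-F(\gamma^s)-aL\|\gamma^s-\gamma^{s-1}\|_{\mathcal E}^2\Big].\tag{4}
$$

Let $\tau\ge1$ be a random integer with $\Pr(\tau\ge s)=e^{-\lambda(s-1)}$. Then

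$$
J_{\lambda,a}(\gamma)=\mathbb E\Big[F(\mathbf z)-F(\gamma^\tau)-aL\sum_{s\le\tau}\|\gamma^s-\gamma^{s-1}\|_{\mathcal E}^2\Big].\tag{5}
$$

Let $G_{\lambda,a}(\mathbf z)$ be the supremum of the gain over all plans from $\mathbf z$. It satisfies $0\le G_{\lambda,a}(\mathbf z)\le F(\mathbf z)-\inf F$, and it measures the descent available over about $1/\lambda$ steps.

Maximizing (4) is a global problem, so we restrict it to clusters. Fix $\eta>0$ and give each node $u$ an independent unit-rate Poisson process on $(0,\infty)$. A node $v$ in the same component *sees* a point $y$ of $u$ at position $y\,e^{\eta\operatorname{dist}(u,v)}$. Let $Y_1(v)<Y_2(v)$ be the first two positions seen by $v$. The *center* $c(v)$ is the owner of the first one, and the *margin* is

$$
\Gamma_v=\ln\big(Y_2(v)/Y_1(v)\big).
$$

Block $j$ is *free* if $\Gamma_j>2\eta$. A *cluster* consists of all free blocks with a given center.

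No worker touches two clusters (Lemma 2). Hence the gain of a plan that moves only free blocks is a sum of one term per cluster, and these terms can be maximized separately.

### 3.3 The Algorithm

Fix a number of levels $S\ge1$. Put $p(\lambda)=1-e^{-\lambda}$ and $\Lambda_k=4^{k-S-1}$ for $0\le k\le S$. Let $a_0=1$ and $\zeta=\Lambda_0m\Delta$. For $1\le k\le S$, set

$$
\begin{aligned}
&\delta_k=2^{-1-k/4},\qquad \mu_k=\delta_k\Lambda_k,\qquad \lambda_k=\Lambda_k-\mu_k,\qquad b_k=\big\lceil\delta_k/\sqrt{\Lambda_k}\big\rceil,\\
&\eta_k=b_k\mu_k/2,\qquad a_k=a_{k-1}+25b_k^2\Lambda_k,\qquad \theta_k=1-p(\Lambda_{k-1})/p(\lambda_k).
\end{aligned}\tag{6}
$$

Since $2\Lambda_{k-1}\le\lambda_k\le4\Lambda_{k-1}$ and $p$ is increasing and concave, we have $0<\theta_k\le3/4$.

> **Algorithm 1: Block-wise Multi-Scale Planning**
>
> Start from $\mathbf z=\mathbf z^0$. All random choices are independent and come from the common seed.
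>
> **For** $k=1,\dots,S$, draw $I_k\ge0$ with $\Pr(I_k=r)=(1-\theta_k)\theta_k^r$, and run the following *phase* $I_k$ times.
>
> 1. Draw clusters with parameter $\eta_k$, and draw $\tau\ge1$ with $\Pr(\tau\ge s)=e^{-\lambda_k(s-1)}$.
> 2. Each **center** collects the regularizers of its cluster, the losses of the adjacent workers, and the current blocks of those workers.
> 3. Each **center** finds a plan that moves only its own cluster and maximizes $J_{\lambda_k,a_{k-1}}$ among such plans to within $\zeta/n$.
> 4. Each **server** with a free block receives position $\tau$ of that plan and adopts it. The other blocks stay unchanged.
>
> **Output** the proximal step $\mathbf z^+$ of (3).

Three remarks are in order. *First*, all clusters move at the same time, and no lock or global reduction is used.

*Second*, the number of rounds depends only on the seed. We draw the seed conditioned on this number being at most twice its mean, which makes the round bound deterministic.

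*Third*, the algorithm can run asynchronously, with each node waiting only for the current round's messages from its neighbors [Awerbuch, 1985]. If link delays are at most $T$, then $t$ rounds take communication time at most $tT$, and no node needs to know $T$. When all delays equal $T$, the lower bound of Section 5 scales by the same factor.

## 4 Convergence Analysis

We make two standard assumptions.

**Assumption 1 (Lipschitz Gradients).** Each $\nabla f_i$ is $L$-Lipschitz on $\prod_{j\in\mathcal N(i)}\mathcal X_j$.

**Assumption 2 (Bounded Gap).** $F(\mathbf z^0)-\inf F\le m\Delta$, where $0<\Delta<\infty$.

We measure stationarity by the squared residual per link,

$$
P(\mathbf z)=\frac1m\min\big\{\|\mathbf g\|_*^2:\ \mathbf g\in\nabla f(\mathbf z)+\partial h(\mathbf z)\big\},
$$

with $P=\infty$ if the set is empty. The goal is $\mathbb EP(\mathbf z)\le\epsilon^2$. Zhu, Niu and Li [2018] use a sum of squares built on the proximal gradient residual. One step of (3) turns a small residual of that kind into a small $P$ (see the proof of Lemma 1).

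Let $R(n,\kappa)$ be the least $t$ such that, on every graph with at most $n$ nodes, some $t$-round algorithm meets the goal on all instances satisfying Assumptions 1–2. By rescaling, it depends on $L,\Delta,\epsilon$ only through $\kappa=L\Delta/\epsilon^2$.

**Theorem 1.** *Suppose that Assumptions 1–2 hold. There is an absolute constant $C$ such that the following is true for Algorithm 1 on every dependency graph:*

1. *It stops after at most $C\,2^S\ln n$ rounds.*
2. *Its output satisfies $\mathbb EP\le C\,4^{-S}L\Delta$.*

*Consequently, $R(n,\kappa)=O(\min\{\kappa,\sqrt\kappa\log n\})$ for all $\kappa\ge1$.*

The constant does not depend on the degrees, the block dimensions or the diameters of the domains.

The square root has the following origin. Take a plan of length $1/\lambda$ and stop each block at a time proportional to its margin. Across a boundary layer of width $w$, neighboring blocks then stop about $1/(\lambda w)$ steps apart. All stopping times have exactly the same distribution, so the first-order effect of this mismatch cancels in expectation. What remains is a fraction of order $1/(\lambda w^2)$ of the movement cost in (4). Thus $w\approx\lambda^{-1/2}$ suffices, and $1/\lambda$ steps of descent cost only about $\lambda^{-1/2}\log n$ rounds.

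## 5 Lower Bound

We now show that the square root cannot be improved, and that it is unavailable on very large networks.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For all integers $K\ge2$, $\ell\ge1$ and all $L,\Delta>0$, there is a dependency graph with at most $\ell\,2^{5K+33}$ nodes on which every randomized algorithm using $K\ell$ rounds has*

$$
\mathbb EP\ \ge\ c_0\,\frac{L\Delta}{K\ell^2}
$$

*on some instance satisfying Assumptions 1–2. Workers have degree at most 2, servers have degree at most 4, and all blocks lie in $\mathbb R^3$. For $\ell=1$, every $\mathcal X_j$ is a triangle.*

**Corollary 3.** *If $\kappa$ exceeds an absolute constant and $\kappa\le n$, then (2) holds. In particular, $R(n,\kappa)=\Theta(\kappa)$ when $\kappa\le\log n$.*

**The instance.** For each $\nu$ of the form $3\cdot2^k$, there is a 3-regular bipartite graph $H$ with $\nu$ vertices per side and second-largest adjacency eigenvalue at most $2\sqrt2$. These graphs are the iterated 2-lifts of $K_{3,3}$ obtained by Marcus, Spielman and Srivastava [2015]. Since $3-2\sqrt2>1/6$, any vectors $u_b$ on the vertices of $H$, with mean $\hat u$, satisfy

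$$
\sum_b\|u_b-\hat u\|^2\le6\sum_{bb'\in E(H)}\|u_b-u_{b'}\|^2.\tag{7}
$$

Set $\nu=3\cdot2^{4K+28}$, $\beta=1/21600$ and $\psi(x)=\max\{3x-2,0\}^2$. Take $K$ copies of $H$, called *layers*. Name the vertices of layer $r$ by $(r,v,-)$ and $(r,v,+)$, for $1\le v\le\nu$, according to their side.

Each vertex is a *main block*, constrained to the triangle $\{u\in\mathbb R^3:u\ge0,\ u^1+u^2+u^3=1\}$. There are three kinds of workers.

- **Springs.** Each edge of each layer is replaced by a path of $\ell$ workers, separated by $\ell-1$ unconstrained *relay blocks* in $\mathbb R^3$. A worker between blocks $u,u'$ has loss $\frac12\|u-u'\|^2$.
- **Triggers.** For $r<K$ and each $v$, a worker joins $x=u_{(r,v,+)}$ to $y=u_{(r+1,v,-)}$. Its loss is $-\frac\beta\ell\sum_{a=1}^3\psi(x^a)y^a$.
- **Sources.** For each $v$, a worker attached to $y=u_{(1,v,-)}$ has loss $-\frac\beta\ell y^1$.

Finally, we hide the coordinates. Each block stores $z_j=\Pi_ju_j$, where the $\Pi_j$ are independent uniform $3\times3$ permutation matrices. Workers receive their losses as functions of $\mathbf z$. Every block starts at $(\frac13,\frac13,\frac13)$.

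The sources favor label 1, and each layer that adopts this label pushes it onto the next layer. The last layer is too far from the sources to recognize label 1. No layer can settle on a wrong label either, since that would require agreement across a large expander. Some layer is therefore being pushed without having moved, and it holds a $1/K$ fraction of the network. Appendix D makes this precise.

## 6 Concluding Remarks

We have determined the round complexity of non-convex general form consensus optimization up to a factor $\sqrt{\log n}$, and up to a constant factor when $\kappa\le\log n$. Bounds of order $\kappa$, such as those for distributed ADMM, are optimal among bounds that do not depend on the network size. Once $\kappa\gg\log^2n$, they are no longer optimal on any network: non-convex problems then need only a logarithmic factor more rounds than accelerated methods use on convex ones.

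Two questions remain open. One is the exact power of $\log n$ in (2), which lies between $1/2$ and $1$. The other is to identify classes of losses for which the cluster problems can be solved efficiently with short messages.

## References

- B. Awerbuch. Complexity of network synchronization. *J. ACM*, 32(4), 1985.
- A. Balliu, T. Boudier, F. d'Amore, F. Kuhn, D. Olivetti, G. Schmid and J. Suomela. Distributed algorithms for potential problems. arXiv:2507.12038, 2025.
- S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.*, 3(1), 2011.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184, 2020.
- T.-H. Chang, M. Hong, W.-C. Liao and X. Wang. Asynchronous distributed ADMM for large-scale optimization, Part I. *IEEE Trans. Signal Process.*, 64(12), 2016.
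- K. Ding, M. Maros and G. Scutari. A new decomposition paradigm for graph-structured nonlinear programs via message passing. arXiv:2512.24676, 2025.
- M. Hong, Z.-Q. Luo and M. Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM J. Optim.*, 26(1), 2016.
- D. Kim and J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *J. Optim. Theory Appl.*, 188, 2021.
- J. Lee, C. Park and E. Ryu. A geometric structure of acceleration and its role in making gradients small fast. *NeurIPS*, 2021.
- N. Linial. Locality in distributed graph algorithms. *SIAM J. Comput.*, 21(1), 1992.
- Y. Lu and C. De Sa. Optimal complexity in decentralized training. *ICML*, 2021.
- R. Lyons and F. Nazarov. Perfect matchings as IID factors on non-amenable groups. *European J. Combin.*, 32(7), 2011.
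- A. Marcus, D. Spielman and N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Ann. of Math.*, 182(1), 2015.
- A. Mielke and M. Ortiz. A class of minimum principles for characterizing the trajectories and the relaxation of dissipative systems. *ESAIM Control Optim. Calc. Var.*, 14(3), 2008.
- G. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. *SPA*A, 2013.
- S. Shin, V. Zavala and M. Anitescu. Decentralized schemes with overlap for solving graph-structured optimization problems. *IEEE Trans. Control Netw. Syst.*, 7(3), 2020.
- H. Sun and M. Hong. Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms. *IEEE Trans. Signal Process.*, 67(22), 2019.
- D. Yarmoshik and M. Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675, 2026.
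- R. Zhu, D. Niu and Z. Li. A block-wise, asynchronous and distributed ADMM algorithm for general form consensus optimization. arXiv:1802.08882, 2018.

## Appendix A: Key Lemmas

In Appendices A–C we divide $F$ by $L$, so that $L=1$. The seed is unconditioned until the end of Appendix C.

**Lemma 1.** *For $\mathbf z\in\operatorname{dom}F$ and $\lambda,a>0$,*

$$
mP(\mathbf z^+)\le8\big(F(\mathbf z)-F(\mathbf z^+)\big),\qquad mP(\mathbf z^+)\le(16a+8)\,G_{\lambda,a}(\mathbf z).
$$

*Proof.* Cauchy–Schwarz in each block gives

$$
\|\nabla f(\mathbf y)-\nabla f(\mathbf z)\|_*^2\le\sum_i\|\nabla f_i(\mathbf y_{(i)})-\nabla f_i(\mathbf z_{(i)})\|^2\le\|\mathbf y-\mathbf z\|_{\mathcal E}^2 .
$$

Let $D=\|\mathbf z^+-\mathbf z\|_{\mathcal E}$. Optimality in (3) says that $\big(d_j(z_j-z_j^+)\big)_j-\nabla f(\mathbf z)\in\partial h(\mathbf z^+)$. Therefore

$$
mP(\mathbf z^+)\le4D^2,\qquad \langle\nabla f(\mathbf z),\mathbf z^+-\mathbf z\rangle+h(\mathbf z^+)-h(\mathbf z)\le-D^2 .
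$$

For $\mathbf y=\mathbf z+\alpha(\mathbf z^+-\mathbf z)$ with $\alpha\in[0,1]$, smoothness of $f$ and convexity of $h$ give

$$
F(\mathbf z)-F(\mathbf y)\ge(\alpha-\alpha^2/2)D^2 .
$$

Taking $\alpha=1$ proves the first claim. For $\alpha=1/(2a+1)$, the plan that moves to $\mathbf y$ and stays there has gain at least $D^2/(4a+2)$. This proves the second claim. ∎

**Lemma 2.** *The clustering with parameter $\eta$ has the following properties.*

1. *Every $\Gamma_v$ is exponential with mean 1.*
2. *If $u,v$ are adjacent, then $|\Gamma_u-\Gamma_v|\le2\eta$.*
3. *No worker is adjacent to two different clusters.*
4. *The radius $\rho=\max_v\operatorname{dist}(v,c(v))$ satisfies $\mathbb E\rho\le(2\ln n+1)/\eta$.*

*Proof.* The positions seen by $v$ form a homogeneous Poisson process of rate $\sum_ue^{-\eta\operatorname{dist}(u,v)}$. Whatever the rate, $Y_1(v)/Y_2(v)$ is uniform on $(0,1)$. This proves part 1.

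Moving from $v$ to a neighbor changes the logarithm of every position by at most $\eta$. The same then holds for every order statistic, which proves part 2. If $\Gamma_v>2\eta$, the first point remains first after such a move. So all workers adjacent to a free block have the same center as that block, which proves part 3.

Let $y_u$ be the first point of the process of $u$. Since $Y_1(v)\le y_v$, we have $\eta\rho\le\ln\max_uy_u-\ln\min_uy_u$. By Jensen's inequality, $\mathbb E\ln\max_uy_u\le\ln n$. The minimum is exponential with rate $n$, so $\mathbb E[-\ln\min_uy_u]\le\ln n+1$. ∎

**Lemma 3.** *Let $b\ge1$ be an integer, and suppose that $0<\mu\le\Lambda/2$ and $b\Lambda\le1/2$. Draw clusters with $\eta=b\mu/2$. For every fixed plan $\gamma$ from $\mathbf z$, there is a random plan $\tilde\gamma$ from $\mathbf z$ that moves only free blocks and satisfies*

$$
\mathbb E\,J_{\Lambda-\mu,\,a}(\tilde\gamma)\ \ge\ e^{-\mu(b+1)}\,J_{\Lambda,\;a+25b^2\Lambda}(\gamma).
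$$

We prove Lemma 3 in Appendix B. Its hypotheses hold at every level of Algorithm 1, because $\delta_k\le1/2$ and $\Lambda_k\le1/4$ give

$$
b_k\Lambda_k\le\delta_k\sqrt{\Lambda_k}+\Lambda_k\le\sqrt{\Lambda_k}\le1/2 .\tag{8}
$$

Write $G_k=G_{\Lambda_k,a_k}$ and $c_k=e^{-\mu_k(b_k+1)}$.

**Lemma 4.** *If level $k$ starts at $\mathbf z$ and ends at $\mathbf z'$, then*

$$
c_k\,\mathbb E\,G_k(\mathbf z')\le(1-\theta_k)\,G_{k-1}(\mathbf z)+\zeta .
$$

*Proof.* Let $\gamma$ be any plan from a point $\mathbf x$, and let $r_s$ be the bracket in (4) with $a=a_{k-1}$. Prepending one step to a plan shows that

$$
G_{k-1}(\gamma^{s-1})\ge r_s+e^{-\Lambda_{k-1}}G_{k-1}(\gamma^s).
$$

Multiply by $e^{-\lambda_k(s-1)}$ and sum over $s\ge1$. The series converge because $\gamma$ is eventually constant. We obtain

$$
\begin{aligned}
G_{k-1}(\mathbf x)&\ge J_{\lambda_k,a_{k-1}}(\gamma)+\big(e^{-\Lambda_{k-1}}-e^{-\lambda_k}\big)\sum_{s\ge1}e^{-\lambda_k(s-1)}G_{k-1}(\gamma^s)\\
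&=J_{\lambda_k,a_{k-1}}(\gamma)+\theta_k\,\mathbb E_\tau G_{k-1}(\gamma^\tau).
\end{aligned}\tag{9}
$$

Now let $\gamma$ be the union of the cluster plans in a phase that starts at $\mathbf x$. There are at most $n$ clusters and their gains add. So $\gamma$ is within $\zeta$ of the best plan that moves only free blocks. Taking the supremum in Lemma 3 shows that its expected gain is at least $c_kG_k(\mathbf x)-\zeta$.

Let $\mathbf x_r$ be the point after $r$ phases, with $\mathbf x_0=\mathbf z$. By (9),

$$
\mathbb EG_{k-1}(\mathbf x_r)\ge c_k\,\mathbb EG_k(\mathbf x_r)-\zeta+\theta_k\,\mathbb EG_{k-1}(\mathbf x_{r+1}).
$$

These expectations are nonnegative, and they are finite by induction on $r$. Multiply by $\Pr(I_k=r)=(1-\theta_k)\theta_k^r$ and sum over $r$. The terms in $G_{k-1}$ telescope, which proves the lemma. ∎

## Appendix B: Proof of Lemma 3

Give every node, worker or server, the deadline

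$$
T_v=\max\{\lfloor\Gamma_v/\mu\rfloor-b,\ 0\},
$$

and define $\tilde\gamma_j^s=\gamma_j^{\min\{s,T_j\}}$. This is a plan because $\operatorname{dom}F$ is a product set. It moves only free blocks, since $T_j\ge1$ implies $\Gamma_j>b\mu=2\eta$.

Let $\tau$ be as in (5) with $\lambda=\Lambda-\mu$, independent of the clusters. Put $\sigma_v=\min\{\tau,T_v\}$, so that $\tilde\gamma_j^\tau=\gamma_j^{\sigma_j}$. By Lemma 2, $|\sigma_i-\sigma_j|\le b$ on every edge. Moreover, all $\sigma_v$ have the distribution of a single variable $\sigma$ with

$$
\Pr(\sigma\ge s)=c\,e^{-\Lambda(s-1)}\quad(s\ge1),\qquad c=e^{-\mu(b+1)}\ge e^{-b\Lambda}\ge0.6 .\tag{10}
$$

Write $\mathbf v^s=\gamma^s-\gamma^{s-1}$ and

$$
A=\sum_{s\ge1}e^{-\Lambda(s-1)}\|\mathbf v^s\|_{\mathcal E}^2 .
$$

Only finitely many $\mathbf v^s$ are nonzero.

**The mismatch at one worker.** Fix $i$, and abbreviate $f_i(\mathbf z_{(i)})$ to $f_i(\mathbf z)$. Define

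$$
W_i=\{s\ge1:\sigma_i-b<s\le\sigma_i+b\},\qquad \chi_i=\sum_{s\in W_i}\|\mathbf v^s_{(i)}\| .
$$

Let $\mathbf e^s$ be the vector with blocks

$$
e_j^s=\big(\mathbb 1[\sigma_j\ge s]-\mathbb 1[\sigma_i\ge s]\big)\,v_j^s,\qquad j\in\mathcal N(i).
$$

Then $(\tilde\gamma^\tau-\gamma^{\sigma_i})_{(i)}=\sum_s\mathbf e^s$ and $\|\mathbf e^s\|\le\|\mathbf v^s_{(i)}\|$. Also $\mathbf e^s=0$ for $s\notin W_i$. Since $\sigma_i$ and $\sigma_j$ have the same distribution, $\mathbb E\mathbf e^s=0$.

For $s\in W_i$, Assumption 1 gives $\|\nabla f_i(\gamma^{\sigma_i})-\nabla f_i(\gamma^s)\|\le\chi_i$. Hence

$$
\begin{aligned}
f_i(\tilde\gamma^\tau)&\le f_i(\gamma^{\sigma_i})+\sum_s\langle\nabla f_i(\gamma^{\sigma_i}),\mathbf e^s\rangle+\tfrac12\chi_i^2\\
&\le f_i(\gamma^{\sigma_i})+\sum_s\langle\nabla f_i(\gamma^s),\mathbf e^s\rangle+\tfrac32\chi_i^2 .
\end{aligned}
$$

The vectors $\nabla f_i(\gamma^s)$ are deterministic, so the last sum has mean zero. Using $|W_i|\le2b$ and Cauchy–Schwarz, we get

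$$
\mathbb Ef_i(\tilde\gamma^\tau)\le\mathbb Ef_i(\gamma^\sigma)+3b\sum_{s\ge1}\Pr(s\in W_i)\,\|\mathbf v^s_{(i)}\|^2.\tag{11}
$$

**The window probability.** The event $s\in W_i$ means $s-b\le\sigma_i<s+b$. For $s>b$, (10) gives

$$
\Pr(s\in W_i)=c\,e^{-\Lambda(s-b-1)}\big(1-e^{-2b\Lambda}\big)\le2b\Lambda\,e^{b\Lambda}e^{-\Lambda(s-1)} .
$$

For $s\le b$, it gives

$$
\Pr(s\in W_i)=1-c\,e^{-\Lambda(s+b-1)}\le\mu(b+1)+2b\Lambda\le3b\Lambda\,e^{b\Lambda}e^{-\Lambda(s-1)} .
$$

Since $3e^{1/2}<5$, both are at most $5b\Lambda e^{-\Lambda(s-1)}$.

**Summing over the network.** For each server, $\mathbb Eh_j(\tilde\gamma_j^\tau)=\mathbb Eh_j(\gamma_j^\sigma)$. Together with (11), this yields

$$
\mathbb EF(\tilde\gamma^\tau)\le\mathbb EF(\gamma^\sigma)+15b^2\Lambda A .
$$

By (10), we also have

$$
\begin{aligned}
F(\mathbf z)-\mathbb EF(\gamma^\sigma)&=c\sum_{s\ge1}e^{-\Lambda(s-1)}\big(F(\gamma^{s-1})-F(\gamma^s)\big),\\
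\mathbb E\sum_{s\le\tau}\|\tilde\gamma^s-\tilde\gamma^{s-1}\|_{\mathcal E}^2&=cA .
\end{aligned}
$$

Substituting in (5) and using $15\le25c$, we conclude that

$$
\mathbb EJ_{\Lambda-\mu,a}(\tilde\gamma)\ge cJ_{\Lambda,a}(\gamma)-15b^2\Lambda A\ge c\,J_{\Lambda,\,a+25b^2\Lambda}(\gamma).\qquad∎
$$

## Appendix C: Proof of Theorem 1

**Accuracy.** Let $\mathbf z^k$ be the point after level $k$, and put $\Psi_k=p(\Lambda_k)\,\mathbb EG_k(\mathbf z^k)$. Assumption 2 gives $\Psi_0\le\Lambda_0m\Delta=\zeta$.

By concavity, $p(\Lambda_k)\le p(\lambda_k)/(1-\delta_k)$ and $p(\Lambda_k)\le\Lambda_k$. Lemma 4 therefore implies

$$
\Psi_k\le\frac{\Psi_{k-1}+\Lambda_k\zeta}{c_k(1-\delta_k)} .
$$

By (8), $c_k\ge e^{-\sqrt{\Lambda_k}}$, and $\sum_k\sqrt{\Lambda_k}\le1$. Also $\delta_k\le1/2$ and $\sum_k\delta_k<3$. The product of all the denominators is thus at least $e^{-7}$, and

$$
\Psi_S\le2e^7\zeta .
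$$

Next, $b_k^2\Lambda_k\le2\delta_k^2+2\Lambda_k$, and these terms sum to less than 2. Hence $a_S\le51$. Since $p(\Lambda_S)=1-e^{-1/4}>1/5$, Lemma 1 gives

$$
\mathbb EP\big((\mathbf z^S)^+\big)\le\frac{5(16a_S+8)\Psi_S}{m}=O(4^{-S}\Delta).
$$

**Rounds.** A phase with radius $\rho$ takes at most $2\rho+2$ rounds. We have $\mathbb EI_k\le3$, and (6) gives

$$
1\le\frac1{\eta_k}\le\frac{2}{\delta_k^2\sqrt{\Lambda_k}}=2^{S+4-k/2}.
$$

By Lemma 2, the expected total number of rounds is $O(2^S\ln n)$.

The total is at most twice its mean with probability at least $1/2$. Since $P\ge0$, conditioning the seed on this event at most doubles $\mathbb EP$. This proves parts 1 and 2.

Choosing the least $S\ge1$ with $4^S\ge C\kappa$ gives $O(\sqrt\kappa\log n)$ rounds. Finally, the first inequality of Lemma 1 telescopes. So a uniformly random one of the first $T$ iterates of (3) has $\mathbb EP\le8L\Delta/T$, which gives the bound $O(\kappa)$. ∎

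## Appendix D: Proof of Theorem 2 and Corollary 3

**Parameters of the instance.** Counting nodes and edges gives

$$
n\le7K\nu\ell\le\ell\,2^{5K+33},\qquad 6K\nu\ell\le m\le8K\nu\ell .
$$

On $[0,1]$ we have $0\le\psi\le1$ and $0\le\psi'\le6$, and $\psi'$ is 18-Lipschitz. So Assumption 1 holds with $L=2$.

Springs are nonnegative, each of the $K\nu$ other losses is at least $-\beta/\ell$, and $F(\mathbf z^0)\le0$. So Assumption 2 holds with $\Delta=\beta/(6\ell^2)$.

Rescaling $F$ and $\mathbf z$ produces any other pair $(L,\Delta)$ and preserves $P/(L\Delta)$. It therefore suffices to show $\mathbb EP=\Omega(1/(K\ell^4))$.

We fix the random bits of the algorithm and prove this bound on average over the permutations. Averaging over the bits then yields a fixed hard instance. We may assume that the outputs are feasible, since otherwise $P=\infty$. Put $t=K\ell$, and let $u_j=\Pi_j^\top z_j$ be the output in the hidden coordinates. Permutations are isometries, so $P$ can be computed in these coordinates.

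**Step 1: symmetry.** Let $\hat u_r$ be the mean of the $2\nu$ main blocks of layer $r$, and let $\bar u_r=\mathbb E\hat u_r$.

Replace every $\Pi_j$ by $\Pi_jQ$, for a fixed permutation matrix $Q$. This preserves the joint distribution of the $\Pi_j$. It leaves all springs, triggers and constraints unchanged as functions of $\mathbf z$. If $Q$ fixes label 1, it leaves the sources unchanged too. In that case the output $\mathbf z$ is unchanged, so $u_j$ and $Q^\top u_j$ have the same distribution. Hence

$$
\bar u_r^2=\bar u_r^3\le1/2\qquad\text{for all }r.\tag{12}
$$

A path from a source to layer $K$ crosses $K-1$ layers, each at a cost of at least $2\ell$ hops. Its length exceeds $2\ell(K-1)\ge t$. For layer $K$ the symmetry argument therefore applies to every $Q$, and $\bar u_K^1=1/3$.

Let $s$ be the first layer with $\bar u_s^1<0.9$.

**Step 2: concentration within a layer.** The vector $u_j$ depends only on the permutations within distance $t+1$ of $j$. Blocks at distance more than $2t+2$ thus have independent outputs.

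A shortest path of length at most $2t+2$ between main blocks traverses at most $K+1$ subdivided edges. The triggers form a matching, so the path uses at most $K+2$ of them. Hence at most $B=4^{2K+4}$ main blocks lie within this distance of a given one. Since $\|u_b\|\le1$ on main blocks, summing covariances gives

$$
\mathbb E\|\hat u_r-\bar u_r\|^2\le B/(2\nu).
$$

Let $D_r=\mathbb E\sum_{bb'}\|u_b-u_{b'}\|^2$, summed over the edges of the copy of $H$ in layer $r$. By (7),

$$
\mathbb E\sum_b\|u_b-\bar u_r\|^2\le6D_r+B .
$$

Call a main block of layer $r$ *deviant* if $\|u_b-\bar u_r\|>1/20$. By Markov's inequality, the expected number $N_r$ of deviant blocks satisfies

$$
N_r\le400(6D_r+B).\tag{13}
$$

**Step 3: a descent direction.** Put $\omega_r=2^{r-s}$ for $r\le s$ and $\omega_r=0$ for $r>s$. Let $e_1=(1,0,0)$. Define $\mathbf w$ by $w_b=\omega_r(e_1-u_b)$ on the main blocks of layer $r$, and by linear interpolation along each path of relay blocks.

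Let $\mathbf g$ attain the minimum in $P$. Each $w_b$ is a feasible direction for its triangle, and relay blocks are unconstrained. Therefore $\langle\mathbf g,\mathbf w\rangle\le\langle\nabla f,\mathbf w\rangle$. We bound the contributions to the right-hand side.

*Springs.* The increments of $\mathbf w$ along the path from $b$ to $b'$ are constant. So the contribution of this path telescopes to

$$
\frac1\ell\langle u_b-u_{b'},w_b-w_{b'}\rangle=-\frac{\omega_r}\ell\|u_b-u_{b'}\|^2 .
$$

*Triggers.* A trigger from $x$ in layer $r$ to $y$ in layer $r+1$ contributes $\beta/\ell$ times

$$
-\omega_r\psi'(x^1)(1-x^1)y^1-\omega_{r+1}\psi(x^1)(1-y^1)+\sum_{a=2,3}\big[\omega_r\psi'(x^a)x^a+\omega_{r+1}\psi(x^a)\big]y^a .
$$

The first two terms are nonpositive. The last sum is at most $8\omega_r$. It vanishes unless $x$ is deviant, because otherwise (12) gives $x^2,x^3\le0.55<2/3$.

*Sources.* Each contributes $-\frac\beta\ell\omega_1(1-y^1)\le0$.

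Now consider the $\nu$ triggers entering layer $s$. If neither endpoint is deviant, then $x^1\ge0.85$ and $y^1\le0.95$ by the choice of $s$. This gives $\psi(x^1)(1-y^1)\ge1/100$. If $s=1$, the sources give the same bound at every non-deviant block. With $N_0=0$, the expected number of exceptions is at most $N_{s-1}+N_s\le2\sum_r\omega_rN_r$.

Adding all contributions, we obtain

$$
\ell\,\mathbb E\langle\mathbf g,\mathbf w\rangle\le-\sum_r\omega_rD_r+9\beta\sum_r\omega_rN_r-\frac{\beta\nu}{100}.
$$

Insert (13). The terms in $D_r$ cancel because $9\cdot400\cdot6\,\beta=1$. Since $\sum_r\omega_r\le2$ and $\nu=3\cdot2^{20}B$,

$$
\ell\,\mathbb E\langle\mathbf g,\mathbf w\rangle\le7200\beta B-\frac{\beta\nu}{100}\le-\frac{\beta\nu}{200}.\tag{14}
$$

**Step 4: conclusion.** The degrees of the blocks in one layer sum to at most $8\nu\ell$, and $\|w_j\|^2\le2\omega_r^2$ throughout layer $r$. Since $\sum_r\omega_r^2\le4/3$, we always have $\|\mathbf w\|_{\mathcal E}^2\le22\nu\ell$. By (14) and Cauchy–Schwarz,

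$$
\mathbb EP=\frac{\mathbb E\|\mathbf g\|_*^2}{m}\ge\frac{\big(\beta\nu/(200\ell)\big)^2}{22\nu\ell\cdot8K\nu\ell}=\frac{\beta^2}{176\cdot200^2\,K\ell^4}.
$$

As $L\Delta=\beta/(3\ell^2)$, Theorem 2 follows with $c_0=3\beta/(176\cdot200^2)$. ∎

**Proof of Corollary 3.** The upper bound is Theorem 1. For the lower bound, take

$$
K=\Big\lfloor\min\Big\{\frac{c_0\kappa}2,\ \frac{\log_2n}{20}\Big\}\Big\rfloor,\qquad \ell=\Big\lfloor\sqrt{\frac{c_0\kappa}{2K}}\Big\rfloor .
$$

When $n\ge\kappa$ and $\kappa$ exceeds a sufficiently large absolute constant, we have $K\ge2$, $1\le\ell\le\sqrt n$ and $2^{5K+33}\le\sqrt n$. The graph of Theorem 2 then has at most $n$ nodes, and every algorithm using $K\ell$ rounds has $\mathbb EP\ge2\epsilon^2$ on some instance. Hence

$$
R(n,\kappa)>K\ell\ge\tfrac12\sqrt{c_0\kappa K/2}=\Omega\big(\min\{\kappa,\sqrt{\kappa\log n}\}\big).\qquad∎
$$
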